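# Multivariate Local Polynomial Estimators of Growing Order: Bias, Asymptotic Distribution, and the Sample Size Each Coefficient Needs

Claude

*Autonomous unpublished manuscript*

Gu, Li and Yang (2015) obtain the leading bias and the normal limit of all coefficients of a $d$-variate local polynomial estimator of fixed order $p$. We allow both $p$ and the multi-index $k$ of the coefficient to grow with the sample size. We consider i.i.d. data, an interior point, a shrinking bandwidth matrix, and a class of compactly supported product kernels that includes the uniform and Epanechnikov kernels. Let $N$ be the effective sample size. The centered $k$th coefficient, standardized by the fixed-order variance formula, is asymptotically standard normal whenever $N/\{(p+1)^d\prod_j(1+k_j)^{1/2}\}\to\infty$. Under smoothness and a bandwidth condition, the bias formula also remains valid. Thus $N/p^{d}\to\infty$ suffices for a derivative of fixed order, and $N/p^{3d/2}\to\infty$ suffices for every coefficient, whereas the theory of series estimators asks for $N/(p^{2d}\log p)\to\infty$. Our threshold has the exact order when $d=1$, and is sharp up to a factor $(\log p)^{3d}$ for all $d$ and $k$.

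**Keywords** Asymptotic normality; Growing polynomial order; Leading bias; Local polynomial method.

**JEL Classification** C14.

## 1. INTRODUCTION

Local polynomial fitting is a standard way to estimate a regression function together with its derivatives, and its behavior for a fixed order $p$ is well understood. Ruppert and Wand (1994) and Fan et al. (1996) derived conditional bias and variance expansions. Masry (1996a,b) established multivariate asymptotic normality and convergence rates. Gu et al. (2015, Theorem 1) supplied an explicit leading bias for every component of the estimator, and Calonico et al. (2022) refined the univariate normal approximation by Edgeworth expansions. However, the order is itself a smoothing parameter, and large orders are attractive when the regression function is very smooth (Hall and Racine, 2015). Fixed-order results do not say how large $p$ may be before their formulas fail.

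The closest results for a growing order concern series estimators. Newey (1997), Belloni et al. (2015) and Chen and Christensen (2015) obtain normal limits by first showing that the sample Gram matrix converges. For $J$ orthonormal regressors whose vector has length at most $\xi$, Belloni et al. assume $\xi^2\log J/n\to0$. For polynomials of degree $p$ on a cube, $\xi^2\asymp p^{2d}$. A window with about $N$ observations would therefore need $N/(p^{2d}\log p)\to\infty$; see also Cohen et al. (2013). This route cannot go much further. For $d=1$, uniform sampling and $N\asymp p^a$ with $1<a<2$, Xu and Zhang (2024) show that the smallest eigenvalue of the Gram matrix tends to zero faster than any power of $N$.

In this article we show that the individual coefficients behave classically well beyond that barrier. At an interior point, and for the usual compactly supported product kernels, the coefficient with multi-index $k$ has the normal limit of Gu et al. (2015) as soon as $N$ is of larger order than
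$$N^*(p,k)=(p+1)^d\prod_{j=1}^d(1+k_j)^{1/2}. \tag{1.1}$$
The sequences $p$ and $k$ are otherwise arbitrary, the bandwidth matrix need not be diagonal, and the errors need only two moments. The explicit bias carries over under smoothness and a bandwidth condition. Conversely, the conditional variance exceeds the classical formula by a diverging factor if $d=1$ and $N=o(N^*)$. The same happens in any dimension if $p\to\infty$ and $N=O(N^*/(\log p)^{3d})$. To our knowledge, the threshold (1.1) is new.

We use several ideas from approximation theory. A polynomial that is bounded on a fine enough equispaced grid can be large only near the ends of the interval (Coppersmith and Rivlin, 1992; Rakhmanov, 2007), and our Lemma 5 is a random, multivariate relative of this fact. Combining the Bernstein and Remez inequalities on small cubes follows the spirit of Kovrijkine (2001). Remez inequalities for discrete sets appear in Yomdin (2011).

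## 2. THE HIGHEST COEFFICIENT OF A UNIVARIATE FIT: AN ILLUSTRATIVE EXAMPLE

Take $d=1$, the uniform kernel and homoskedastic errors. Suppose that the rescaled design points are the midpoints of $N_0>p$ equal subintervals of $[-1,1]$. The variance of the fitted coefficient of $u^p$ is inversely proportional to the squared norm of the monic orthogonal polynomial of degree $p$ on these points. The classical formula for that norm (Szegő, 1975, Section 2.8) gives
$$\frac{\text{exact variance}}{\text{fixed-order variance formula}}=\prod_{j=1}^p\Big(1-\frac{j^2}{N_0^2}\Big)^{-1}. \tag{2.1}$$
This ratio tends to one if and only if $N_0/p^{3/2}\to\infty$, in agreement with (1.1) for $k=p$.

Two observations explain the exponent and suggest how to treat a random design.

1. Shrinking the interval by a factor $s$ multiplies the coefficient of $u^k$ by $s^k$. Hence end layers of width $o(1/(1+k))$ can be discarded at negligible cost.
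2. At distance $1/(1+k)$ from an end point, a polynomial of degree $p$ oscillates on the scale $1/(p\sqrt{1+k})$. The sample has to resolve this scale, but need not resolve the finer scale $p^{-2}$ found at the end points.

A random design also leaves gaps inside the interval. Excluding all of them would cost a logarithmic factor, so we will bound their average effect instead.

## 3. THE MULTIVARIATE LOCAL POLYNOMIAL ESTIMATOR

The model is
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^d$ has density $f$. Fix $x\in\mathbb R^d$. The order $p=p_n\ge0$, the $d\times d$ bandwidth matrix $H=H_n$ and the multi-index $k=k_n$, with $|k|=\sum_jk_j\le p$, are nonrandom. Put $U_i=H^{-1}(X_i-x)$. Let $\mathcal P_p$ be the space of polynomials of total degree at most $p$, and let $[q]_k$ be the coefficient of $u^k$ in $q$. The estimator is
$$\hat\beta_k=[\hat q]_k,\qquad \hat q=\arg\min_{q\in\mathcal P_p}\sum_{i=1}^nK(U_i)\{Y_i-q(U_i)\}^2. \tag{3.1}$$
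We set $\hat q=0$ if the minimizer is not unique.

**Notation 1.**

(i). Let $\Omega=[-1,1]^d$, $\mathscr X=\{X_i\}_{i\le n}$, $N=n|\det H|f(x)$ and $\rho(u)=f(x+Hu)/f(x)$. The measure $\nu_n$ puts mass $1/N$ at each $U_i\in\Omega$, so its mean is $\rho\,du$. Define
$$\langle a,b\rangle=\int_\Omega Kab\,du,\qquad \langle a,b\rangle_\rho=\int_\Omega Kab\rho\,du,\qquad \langle a,b\rangle_n=\int Kab\,d\nu_n,$$
with corresponding norms. The projections onto $\mathcal P_p$ for the first two products are $\Pi$ and $\Pi_\rho$.

(ii). Let $\mathscr M_p=(\int Ku^{k+l}du)_{|k|,|l|\le p}$ and $\mathscr G_p=(\int K^2u^{k+l}du)_{|k|,|l|\le p}$. The fixed-order variance formula is
$$V_k=\sigma^2(x)\Sigma_{kk}/N,\qquad \Sigma=\mathscr M_p^{-1}\mathscr G_p\mathscr M_p^{-1}.$$

(iii). Let $m_H(u)=m(x+Hu)$, with Taylor coefficients $\beta_\alpha$ at $0$. For $H=\mathrm{diag}(h)$, $\beta_\alpha=h^\alpha D^\alpha m(x)/\alpha!$. Put $A_j(u)=\sum_{|\alpha|=j}\beta_\alpha u^\alpha$ and $A_*=m_H-\sum_{j\le p+2}A_j$. Write $\rho=1+\rho_1+\rho_2$, where $\rho_1(u)=\nabla f(x)^\top Hu/f(x)$. Define
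$$\mathrm{Bias}_k=\Big[\Pi\{A_{p+1}+A_{p+2}+\rho_1(I-\Pi)A_{p+1}\}\Big]_k, \tag{3.2}$$
$$\tau_n=\|A_*\|+\|H\|\,\|A_{p+2}\|+\big(\|H\|^2+\sup_\Omega|\rho_2|\big)\|A_{p+1}\|. \tag{3.3}$$
For diagonal $H$, (3.2) is formula (3.33) of Gu et al. (2015), written with projections.

(iv). The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or $k$.

**Assumption 1.**

(a). *The $X_i$ are i.i.d. The $\varepsilon_i$ are i.i.d., independent of $\mathscr X$, with mean zero and variance one. The functions $f$ and $\sigma$ are continuous and positive at $x$.*

(b). *$K(u)=\prod_jK_0(u_j)$, where $K_0$ is a bounded symmetric density that vanishes outside $[-1,1]$. If $p_n$ is unbounded, $K_0$ is also nonincreasing on $[0,1]$, and $c(1-t^2)^\gamma\le K_0(t)\le C(1-t^2)^\gamma$ on $(-1,1)$ for some $\gamma\ge0$.*

(c). *$H$ is nonsingular and $\|H\|\to0$.*

(d). *$f$ is differentiable at $x$. On a fixed neighborhood of $x$, $m$ has continuous derivatives of order $p_n+2$ for every $n$.*

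Condition (b) covers the uniform, triangular, Epanechnikov, biweight and tricube kernels. Condition (d) is used only for the bias. If $p_n$ is unbounded, it says that $m$ is infinitely differentiable near $x$.

Define $g_k,\hat g_k\in\mathcal P_p$ by
$$\langle g_k,q\rangle=[q]_k=\langle\hat g_k,q\rangle_n\qquad\text{for all }q\in\mathcal P_p.$$
The second definition requires $\|\cdot\|_n$ to be a norm on $\mathcal P_p$, which is equivalent to uniqueness in (3.1). We have $\Sigma_{kl}=\int K^2g_kg_l\,du$, and the normal equations give
$$\hat\beta_k=N^{-1}\sum_iK(U_i)\hat g_k(U_i)Y_i. \tag{3.4}$$
Write $g=g_k/\|g_k\|$ and $\hat g=\hat g_k/\|g_k\|$. The next lemma, proved in the Appendix, takes the place of convergence of the Gram matrix.

**Lemma 1.** *Suppose that Assumptions (a)–(c) hold and $N/N^*(p,k)\to\infty$.*

1. *With probability tending to one, $\|\cdot\|_n$ is a norm on $\mathcal P_p$. Moreover, $\|\hat g-g\|_n=o_P(1)$.*
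2. *For every $\delta>0$, $\int Kg^2\,1\{Kg^2>\delta N\}\,du\to0$.*
3. *$c\le\int K^2g^2\,du\le C$.*

**Theorem 1.** *Suppose that Assumptions (a)–(c) hold and*
$$\frac{n|\det H|}{(p+1)^d\prod_{j=1}^d(1+k_j)^{1/2}}\to\infty. \tag{3.5}$$

1. *The minimizer in (3.1) is unique with probability tending to one, and*
$$V_k^{-1/2}\{\hat\beta_k-E(\hat\beta_k\mid\mathscr X)\}\xrightarrow{d}N(0,1).$$
2. *If (d) holds, the conditional mean may be replaced by the nonrandom quantity $[\Pi_\rho m_H]_k$. If also $N\tau_n^2\to0$, then*
$$V_k^{-1/2}(\hat\beta_k-\beta_k-\mathrm{Bias}_k)\xrightarrow{d}N(0,1). \tag{3.6}$$
3. *These limits hold jointly for any fixed number of sequences $k$ satisfying (3.5). Along any subsequence on which their correlation matrix computed from $\Sigma$ converges, the joint limit is centered normal with that limit as its covariance matrix.*

*Proof.* By passing to subsequences, we may assume throughout that either $p$ is constant or $p\to\infty$.

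*Parts 1 and 3.* By (3.4),
$$\frac{\sqrt N}{\|g_k\|}\{\hat\beta_k-E(\hat\beta_k\mid\mathscr X)\}=N^{-1/2}\sum_iK(U_i)g(U_i)\sigma(X_i)\varepsilon_i+o_P(1),$$
because the remainder has conditional mean zero and conditional variance at most $C\|\hat g-g\|_n^2$. The sum has variance $\sigma^2(x)\int K^2g^2du+o(1)$, which is bounded away from zero by Lemma 1.

Put $\xi_i=K(U_i)g(U_i)^2/N$. The square of the $i$th summand is at most $C\xi_i\varepsilon_i^2$, and for every $a>0$,
$$nE[\xi_1\varepsilon_1^21\{\xi_1\varepsilon_1^2>\delta\}]\le CE[\varepsilon_1^21\{\varepsilon_1^2>a\}]+nE[\xi_11\{\xi_1>\delta/a\}].$$
Let $n\to\infty$ and then $a\to\infty$. Lemma 1 gives the Lindeberg condition. For several components, the correlations of the sums differ from those of $\Sigma$ by $o(1)$, so the multivariate Lindeberg–Feller theorem applies.

*Part 2.* Let $r=m_H-\Pi_\rho m_H$. Since $V_k\asymp\|g_k\|^2/N$, the first claim amounts to
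$$\sqrt N\langle\hat g,r\rangle_n=o_P(1). \tag{3.7}$$
For constant $p$, continuity gives $\|r\|_\rho\to0$. If $p\to\infty$, the derivatives of $m_H$ of each order are bounded on $\Omega$ uniformly in large $n$. Jackson's theorem then gives $\|r\|_\rho=O(p^{-s})$ for every $s$.

We also have $\sup_\Omega q^2\le C(p+1)^a\|q\|_\rho^2$ on $\mathcal P_p$ for some fixed $a$. This is clear for constant $p$. Otherwise, Markov's inequality $\sup|\partial_jq|\le p^2\sup|q|$ shows that $|q|\ge\frac12\sup_\Omega|q|$ on a cube of side $cp^{-2}$ in $\Omega$. On the concentric cube of half that side, $K\ge cp^{-2d\gamma}$. So we may take $a=2d(1+\gamma)$.

If $p\to\infty$ and $N\le p^{2a+1}$, then (3.7) follows from $|\langle\hat g,r\rangle_n|\le\|\hat g\|_n\|r\|_n=O_P(\|r\|_\rho)$.

In the remaining cases $(p+1)^{2a}/N\to0$. Take a $\langle\cdot,\cdot\rangle_\rho$-orthonormal basis $(e_j)$ of $\mathcal P_p$, so that $\sum_je_j^2\le C(p+1)^a$ on $\Omega$. Set
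$$S=(\langle e_i,e_j\rangle_n)_{i,j},\qquad z=(\langle e_j,r\rangle_n)_j,\qquad l=([e_j]_k/\|g_k\|)_j.$$
Then $ES=I$, $Ez=0$ and $|l|\le C$. Computing variances gives
$$E\|S-I\|_F^2\le C(p+1)^{2a}/N,\qquad N\,E|z|^2\le C(p+1)^a\|r\|_\rho^2.$$
Both bounds tend to zero. Since $\langle\hat g,r\rangle_n=l^\top S^{-1}z$, (3.7) follows.

For the second claim, put $W=A_{p+1}+A_{p+2}+A_*$ and $\tilde A_j=(I-\Pi)A_j$. Let $b$ be the polynomial in brackets in (3.2), and let $e=\Pi_\rho W-b\in\mathcal P_p$. Then
$$[\Pi_\rho m_H]_k-\beta_k-\mathrm{Bias}_k=[e]_k,\qquad W-b=\tilde A_{p+1}+\tilde A_{p+2}+A_*-\Pi(\rho_1\tilde A_{p+1}).$$
By orthogonality,
$$\|e\|_\rho^2=\langle e,\rho(W-b)\rangle=\Big\langle e,\ \rho A_*+\rho_2\tilde A_{p+1}+(\rho-1)\{\tilde A_{p+2}-\Pi(\rho_1\tilde A_{p+1})\}\Big\rangle.$$
Both $|\rho-1|$ and $|\rho_1|$ are at most $C\|H\|$ on $\Omega$, so $\|e\|\le C\tau_n$. Hence $|[e]_k|\le C\|g_k\|\tau_n=o(V_k^{1/2})$. ∎

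We now compare Theorem 1 with Gu et al. (2015). Their parity rule holds for every $p$, because $\Pi$ commutes with $u\mapsto-u$. Only the first term of (3.2) contributes when $p-|k|$ is odd, and only the other two contribute when it is even.

For fixed $p$, (3.5) reduces to $n|\det H|\to\infty$, and part 3 covers the whole vector. Also $\tau_n=o(\|H\|^{p+2})$, so (3.6) holds when $N\|H\|^{2p+4}=O(1)$. If $\nabla f$ and the derivatives of $m$ of order $p+2$ are Lipschitz near $x$, then $\tau_n=O(\|H\|^{p+3})$, and (3.6) holds on their full bandwidth range $N\|H\|^{2p+6}\to0$. They state that range without a Lipschitz condition, but the remainder in their expansion (3.31) is only $o_P(\|h\|^{p+2})$.

For arbitrary $p_n$, suppose that $m$ is real analytic at $x$ and $\nabla f$ is Lipschitz near $x$. Then $\tau_n\le(C\|H\|)^{p+3}$, so the bandwidth condition keeps the same form: $N(C\|H\|)^{2p+6}\to0$ is enough.

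**Corollary 1.** *Suppose that Assumptions (a)–(c) hold.*

1. *For fixed $k$, Theorem 1 applies whenever $N/(p+1)^d\to\infty$, that is, whenever the expected number of observations in the window per fitted coefficient diverges.*
2. *If $N/(p+1)^{3d/2}\to\infty$, (d) holds and $N\tau_n^2\to0$, then, with $\Phi$ the standard normal distribution function,*
$$\max_{|k|\le p}\ \sup_{t\in\mathbb R}\Big|P\big\{\hat\beta_k-\beta_k-\mathrm{Bias}_k\le tV_k^{1/2}\big\}-\Phi(t)\Big|\to0.$$

*Proof.* Part 1 is immediate. For part 2, note that $N^*(p,k)\le(p+1)^{3d/2}$, and apply Theorem 1 to a maximizing sequence $k_n$. ∎

## 4. SHARPNESS OF THE SAMPLE SIZE CONDITION

In this section we show that the fixed-order variance formula fails below the threshold. Let $\hat V_k=\mathrm{var}(\hat\beta_k\mid\mathscr X)$ when the minimizer in (3.1) is unique, and let $\hat V_k=\infty$ otherwise.

**Theorem 2.** *Suppose that Assumptions (a)–(c) hold, together with one of the following conditions:*

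(i) *$N=o(N^*(p,k))$, and either $d=1$ or $k$ is bounded;*

(ii) *$p\to\infty$ and $N=O(N^*(p,k)/(\log p)^{3d})$.*

*Then $\hat V_k/V_k\to\infty$ in probability. Moreover, there is $\kappa>0$ such that, for every $a>0$ and every $\mathscr X$-measurable centering $b_n$,*
$$\limsup_{n\to\infty}P\{\hat V_k<\infty,\ |\hat\beta_k-b_n|\le aV_k^{1/2}\}\le1-\kappa. \tag{4.1}$$

The proof is given in the Appendix. By (4.1), no choice of bias term can restore the conclusion of Theorem 1. Taking $k_j=\lfloor p/d\rfloor$ for all $j$ shows that the exponent $3d/2$ in Corollary 1 cannot be lowered in any dimension.

For example, let $d=1$ and $N\asymp p^{5/4}$ with $p\to\infty$. The classical normal limit holds for every coefficient with $k=o(\sqrt p)$, and it fails for every coefficient with $k/\sqrt p\to\infty$.

## 5. CONCLUDING REMARKS

For the kernels considered here, the limit theorem of Gu et al. (2015) extends to growing orders, and the sample size it requires depends on the coefficient through (1.1). The range includes cases in which the Gram matrix is extremely ill conditioned.

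For $d\ge2$ and unbounded $k$, a logarithmic gap remains between Theorems 1 and 2. Joint normality is proved for a fixed number of components only. We have not treated boundary points or dependent data. Nor have we treated kernels with unbounded support, which the fixed-order assumptions of Gu et al. allow.

## 6. APPENDIX: PROOFS OF LEMMA 1 AND THEOREM 2

We write $T_b$ for the Chebyshev polynomial of degree $b$. We use the following published results.

- **Bernstein's inequality** (Borwein and Erdélyi, 1995). A trigonometric polynomial $F$ of degree $b$ satisfies $\sup|F'|\le b\sup|F|$.
- **Chebyshev's and V. Markov's inequalities** (Rivlin, 1990). Let $q$ have degree at most $p$, with $|q|\le1$ on $[-1,1]$. Then $|q(t)|\le|T_p(t)|$ for $|t|\ge1$. Also $|[q]_j|\le|[T_{p'}]_j|$, where $p'\in\{p-1,p\}$ has the parity of $j$.
- **The Remez inequality** (Brudnyi and Ganzburg, 1973). If $P$ has degree at most $s$ and $E$ is a subset of positive measure of a cube $Q\subset\mathbb R^d$, then $\sup_Q|P|\le(4d|Q|/|E|)^s\sup_E|P|$.
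- **The Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Chapters 12–13). For $n'>2v$ i.i.d. points and a class of sets of VC dimension at most $v$, the empirical and true probabilities differ by more than $\epsilon$ on some set with probability at most $8(en'/v)^ve^{-n'\epsilon^2/32}$. The sets $\{P\ge0\}$, with $P$ in a linear space of dimension $v$, form such a class.
- **Gegenbauer polynomials** (Szegő, 1975, Section 4.7). For fixed $\gamma\ge0$, the monic orthogonal polynomial of degree $a$ for the weight $(1-t^2)^\gamma$ has squared norm of exact order $4^{-a}$. Its coefficient of $t^{a-2j}$ has absolute value
$$\frac{a!\,\Gamma(a-j+\gamma+\frac12)}{4^j\,j!\,(a-2j)!\,\Gamma(a+\gamma+\frac12)}, \tag{6.1}$$
which is nonincreasing in $\gamma$.

### 6.1. Two Auxiliary Lemmas

**Lemma 2.** *Let $b\ge M\ge1$ be integers, $t\in(0,\pi)$ and $\theta_0\in[0,\pi]$. There is a polynomial $\phi$ of degree at most $2b$ such that $0\le\phi\le2$ on $[-1,1]$, $\phi(\cos\theta_0)\ge1$, and, for $\theta\in[0,\pi]$,*
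$$\phi(\cos\theta)\le C_M(1+b|\theta-\theta_0|)^{-2M}\exp\big(-bt\,1\{|\theta-\theta_0|\ge t\}\big).$$

*Proof.* We multiply the squared window of Dolph (1946) by a power of the Fejér kernel. With $b'=\lfloor b/M\rfloor$, let
$$\psi(\theta)=\left\{\frac{T_b(\cos(\theta/2)/\cos(t/2))}{T_b(1/\cos(t/2))}\right\}^2\left\{\frac{\sin(b'\theta/2)}{b'\sin(\theta/2)}\right\}^{2M}.$$
This is an even trigonometric polynomial of degree at most $2b$. Both factors lie in $[0,1]$ and equal one at $0$. The first is at most $4e^{-bt}$ for $t\le|\theta|\le\pi$, because $\operatorname{arccosh}(1/\cos(t/2))\ge t/2$. The second is at most $C_M(1+b|\theta|)^{-2M}$ for $|\theta|\le\pi$.

Set $\phi(\cos\theta)=\psi(\theta-\theta_0)+\psi(\theta+\theta_0)$. The bound follows because the distance from $\theta+\theta_0$ to $2\pi\mathbb Z$ is at least $|\theta-\theta_0|$. ∎

For a cube $Q$, let $Q'$ be the concentric cube with half the side. Put $B=d\,2^{d+3}$.

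**Lemma 3.** *There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $s\ge1$ and $\mu\ge C_0s^d$. Let $y_1,\dots,y_n$ be i.i.d., with $nP(y_1\in E)\ge\mu|E|/|Q'|$ for all Borel sets $E\subset Q'$. Then, with probability at least $1-9e^{-c_0\mu}$, every polynomial $P$ of degree at most $s$ satisfies $|P(y_i)|\ge B^{-s}\sup_Q|P|$ for at least $\mu/16$ of the points $y_i\in Q'$.*

*Proof.* By the Remez inequality, $|P|\ge B^{-s}\sup_Q|P|$ on at least half of $Q'$. So one of the two sets $\{\pm P\ge B^{-s}\sup_Q|P|\}$ covers at least a quarter of $Q'$. These sets belong to a class of VC dimension at most $(s+1)^d$.

By independent thinning, extract a $\mathrm{Binomial}(n,\mu/n)$ number $n'$ of the points which, given $n'$, are i.i.d. uniform on $Q'$. Chernoff's bound gives $P(n'<\mu/2)\le e^{-\mu/8}$. Suppose that $n'\ge\mu/2$ and $C_0$ is large. The VC inequality with $\epsilon=1/8$ shows that, except with probability $8e^{-n'/4096}$, every set in the class that covers a quarter of $Q'$ contains at least $n'/8$ points. ∎

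### 6.2. A Sampling Inequality

In this subsection $p\to\infty$, and the hypotheses of Lemma 1 hold. Fix $\eta\in(0,1]$. Constants may depend on $\eta$, and all statements are for large $n$. Define $s_j$, $t_j\in(0,\pi/2)$, $L_j$ and $\Lambda$ by
$$s_j=\cos t_j=e^{-\eta/(1+k_j)},\qquad L_j=pt_j,\qquad \Lambda=Np^{-d}\prod_jt_j.$$
Since $t_j\asymp(1+k_j)^{-1/2}$, we have $L_j\ge c\sqrt p$ and $\Lambda\to\infty$.

We use the coordinates $u_j=\cos(y_j/p)$, with $y\in\mathcal Y=[0,\pi p]^d$. Gradients are taken in $y$, and distances are in the maximum norm. The box $\prod_j[-s_j,s_j]$ becomes $\mathcal Y_0=\prod_j[L_j,\pi p-L_j]$. With $J(y)=\prod_j\sin(y_j/p)$, we have
$$du=p^{-d}J\,dy,\qquad K\asymp J^{2\gamma}.$$

**Lemma 4.** *There are constants $M_1,\zeta_0>0$ such that the following holds. For each $y^0\in\mathcal Y_0$ and each integer $0\le r\le\log p$, there is an event $E(y^0,r)$, of probability at least $1-Ce^{-c\Lambda(r+1)}$, on which all $q\in\mathcal P_p$ satisfy*
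$$J(y^0)^{2\gamma+1}\sup_{|y-y^0|\le\zeta_0}(q^2+|\nabla q|^2)\le Ce^{M_1r}p^d\int\frac{Kq^2}{(1+|y-y^0|)^{d+1}}\,d\nu_n. \tag{6.2}$$

*Proof.* Put $M_0=12edB\log B$, and fix an integer $M$ with $4M\ge4M_0+d(2\gamma+2)+1$. In coordinate $j$, apply Lemma 2 with $b=p$, $t=t_j/2$ and $\theta_0=y_j^0/p$. Let $\phi$ be the product of the resulting $d$ polynomials.

*Step 1: the cubes.* For $z\in\mathbb Z^d\cap\mathcal Y$, let $L(z)$ be the largest $L_j$ among the coordinates with $\min(z_j,\pi p-z_j)<L_j/4$. Put $L(z)=0$ if there are none. Define
$$R_z=r+4\log(2+|z-y^0|)+L(z)/M_0.$$
Then $2<R_z<\pi p$. Choose a cube $Q_z\subset\mathcal Y$ of side $R_z$ that contains all points of $\mathcal Y$ within distance one of $z$. These cubes cover $\mathcal Y$.

If $L(z)=L_j>0$ with $j$ one of the coordinates above, then $|z_j-y_j^0|\ge3L_j/4$ and $R_z\le L_j/4$. Hence $|y_j-y^0_j|\ge L_j/2$ on $Q_z$. In all cases $L(z)/M_0\le|z-y^0|/6$. It follows that, for $y\in Q_z$,
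$$\phi(y)^2\le Ce^{-L(z)}(1+|y-y^0|)^{-4M},\qquad 2+|z-y^0|\le C(1+r)(1+|y-y^0|).$$
With $M_1=5M_0$, we obtain
$$e^{M_0R_z}\phi(y)^2\le Ce^{M_1r}(1+|y-y^0|)^{-d(2\gamma+2)-1},\qquad y\in Q_z. \tag{6.3}$$

*Step 2: the event.* Points of $Q_z'$ are at distance at least $R_z/4$ from $\partial\mathcal Y$. They are also at distance at least $cL_j$ from the two faces in coordinate $j$. This is immediate if $R_z\ge L_j/M_0$. Otherwise $z_j$ is at distance at least $L_j/4$ from those faces, and $R_z<L_j/8$.

Hence $J\ge c\prod_jt_j$ on $Q'_z$. Since $\rho\ge1/2$, the sample satisfies the density hypothesis of Lemma 3 on $Q'_z$ with
$$\mu_z=\tfrac12Np^{-d}|Q'_z|\min_{Q'_z}J\ge c\Lambda R_z^d.$$
Take $s=\lceil6edBR_z\rceil$. Then $\mu_z\ge C_0s^d$, because $\Lambda\to\infty$. Let $E(y^0,r)$ be the event that the conclusion of Lemma 3 holds for every $Q_z$. Its complement has probability at most
$$\sum_z9e^{-c\Lambda R_z}\le9e^{-c\Lambda r}\sum_z(2+|z-y^0|)^{-4c\Lambda}\le Ce^{-c'\Lambda(r+1)}.$$

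*Step 3: the bound.* Let $F=q\phi$, and let $|F|$ attain its maximum $S$ over $\mathcal Y$ at $y^*\in Q_z$. In each variable $y_j/p$, $F$ is an even trigonometric polynomial of degree at most $3p$. Bernstein's inequality gives $|D^\alpha F|\le3^{|\alpha|}S$. The Taylor polynomial $P$ of $F$ at $y^*$, of degree $s$ in $y$, therefore satisfies
$$\sup_{Q_z}|F-P|\le S\Big(\frac{3edR_z}{s+1}\Big)^{s+1}\le\tfrac12B^{-s}S,\qquad \sup_{Q_z}|P|\ge S.$$
So on $E(y^0,r)$ there are at least $\mu_z/16$ sample points $y\in Q'_z$ at which $|F(y)|\ge B^{-s}S/2$. At these points,
$$S^2\le Ce^{M_0R_z}\phi(y)^2q(y)^2. \tag{6.4}$$

Each such point is at distance at least $1/2$ from $\partial\mathcal Y$, so $J(y^0)\le C(1+|y-y^0|)^dJ(y)$. Also $J$ varies by a bounded factor on $Q'_z$, and $|Q'_z|\ge1$. Consequently,
$$J(y^0)^{2\gamma+1}\le C(1+|y-y^0|)^{d(2\gamma+1)}K(y)\,p^d\mu_z/N.$$
Multiply this inequality by (6.4), use (6.3), and average over the sample points just found. This bounds $J(y^0)^{2\gamma+1}S^2$ by the right side of (6.2).

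Finally, $\phi(y^0)\ge1$, $|\nabla\phi|\le C$ and $|\nabla F|\le CS$. Within a fixed distance $\zeta_0$ of $y^0$ we thus have $\phi\ge1/2$, and $q=F/\phi$ satisfies $q^2+|\nabla q|^2\le CS^2$. ∎

**Lemma 5.** *With probability tending to one, $\|\cdot\|_n$ is a norm on $\mathcal P_p$. For any nonrandom functions $h=h_n$ that vanish outside $\prod_j[-s_j,s_j]$ and have $\|h\|<\infty$,*
$$\sup_{0\ne q\in\mathcal P_p}\frac{|\langle q,h\rangle|}{\|q\|_n}\le\{1+o_P(1)\}\|h\|.$$

*Proof.* On $E(y^0,0)$, $\|q\|_n=0$ forces $q$ to vanish near $y^0$, and hence identically. This proves the first claim.

Fix $0<\zeta\le\min(\zeta_0,1)$. Partition $\mathcal Y_0$ into boxes $I$ with sides between $\zeta/2$ and $\zeta$, and pick $y^I\in I$. Let $r_I$ be the least $r\le\log p$ for which $E(y^I,r)$ occurs. There are $O(p^d)$ boxes, and each $r_I$ fails to exist with probability at most $Cp^{-c\Lambda}$. We may therefore work on the event that all the $r_I$ exist. Put
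$$W_I=e^{M_1r_I},\qquad \omega_I=\int_IK\,du,\qquad\hat\omega_I=\int_IK\,d\nu_n.$$

Call $I$ regular if $r_I=0$ and $\omega_I\le(1+\zeta)\hat\omega_I$. Uniformly in $I$, the ratio $\hat\omega_I/\omega_I$ has mean $1+o(1)$ and variance at most $C_\zeta/\Lambda$. Also $P(r_I=r)\le Ce^{-c\Lambda r}$ for $r\ge1$. Hence
$$\max_IE\big[W_I1\{r_I\text{ exists and }I\text{ is irregular}\}\big]\to0. \tag{6.5}$$

Let $D_I=\sup_I(q^2+|\nabla q|^2)$. Since $\omega_I\le C\zeta^dp^{-d}J(y^I)^{2\gamma+1}$, summing (6.2) gives
$$\sum_I\omega_ID_I/W_I\le C\|q\|_n^2, \tag{6.6}$$
with $C$ independent of $\zeta$. On a regular box,
$$\int_IKq^2du\le\omega_I\big(\inf_Iq^2+C\zeta D_I\big)\le(1+\zeta)\int_IKq^2d\nu_n+C\zeta\omega_ID_I.$$
By (6.6) and the Cauchy–Schwarz inequality, the regular boxes contribute at most $(1+C\zeta)^{1/2}\|q\|_n\|h\|$ to $|\langle q,h\rangle|$. The irregular boxes contribute at most
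$$\Big(\sum_I\frac{\omega_ID_I}{W_I}\Big)^{1/2}\Big(\sum_{I\text{ irregular}}W_I\int_IKh^2du\Big)^{1/2}.$$
The first factor is at most $C\|q\|_n$. The second does not depend on $q$, and it is $o_P(\|h\|)$ by (6.5), because $h$ is nonrandom. Letting $\zeta\to0$ completes the proof. ∎

### 6.3. Proof of Lemma 1

If $p$ is constant, the sample Gram matrix converges in probability to the positive definite matrix $\mathscr M_p$. All three claims then follow directly. Suppose that $p\to\infty$.

*Part 1.* Write $su=(s_1u_1,\dots,s_du_d)$, and define $u/s$ similarly. Since $[q(s\,\cdot)]_k=s^k[q]_k$, a change of variables gives
$$\langle q,g\rangle=\langle q,h\rangle\quad(q\in\mathcal P_p),\qquad h(u)=\Big(\prod_js_j^{-k_j-1}\Big)\frac{K(u/s)\,g(u/s)}{K(u)},$$
where $h=0$ outside $\prod_j[-s_j,s_j]$. Monotonicity of $K_0$ gives $K(u/s)\le K(u)$, so
$$\|h\|^2\le\prod_js_j^{-2k_j-1}\le e^{2d\eta}.$$
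By Lemma 5, $\|\hat g\|_n=\sup_q|\langle q,g\rangle|/\|q\|_n\le e^{d\eta}+o_P(1)$. As $\eta$ is arbitrary, $\|\hat g\|_n\le1+o_P(1)$.

Now $\langle\hat g,g\rangle_n=1$, so $\Xi=\|g\|_n^2\ge\|\hat g\|_n^{-2}\ge1-o_P(1)$. On the other hand, $E\Xi=\|g\|_\rho^2\to1$. Hence $E|\Xi-1|=E(\Xi-1)+2E(1-\Xi)_+\to0$, and
$$\|\hat g-g\|_n^2=\|\hat g\|_n^2-2+\Xi\le o_P(1).$$

*Part 2.* We use the classical argument for relative stability of sums. We have $\Xi=\sum_i\xi_i$, with i.i.d. terms $\xi_i=K(U_i)g(U_i)^2/N\ge0$. Since $(Ee^{-\xi_1})^n\to e^{-1}$, we get $nE(1-e^{-\xi_1})\to1$. Therefore $nE(\xi_1-1+e^{-\xi_1})\to0$. The function $t-1+e^{-t}$ is nonnegative, and is at least $c_\delta t$ for $t>\delta$. So $nE[\xi_11\{\xi_1>\delta\}]\to0$, which proves the claim because $\rho\ge1/2$.

*Part 3.* The upper bound holds because $K$ is bounded. For the lower bound, let $\pi_a$ and $P_a$ be the monic and orthonormal polynomials for the weight $K_0$, and let $P_\alpha(u)=\prod_jP_{\alpha_j}(u_j)$. Then
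$$g_k=\sum_{|\alpha|\le p}[P_\alpha]_kP_\alpha. \tag{6.7}$$
The zeros of $P_a$ are real and symmetric. So $[P_a]_j$ vanishes unless $a-j$ is even and nonnegative, and then it has sign $(-1)^{(a-j)/2}$.

The number $G_{ab}=\int K_0(t)(1-t^2)P_aP_b\,dt$ vanishes unless $|a-b|\in\{0,2\}$, and it is negative when $|a-b|=2$. By the minimality of monic orthogonal polynomials and comparison with the Gegenbauer weight,
$$G_{aa}\ge\frac{\int K_0\{(t^2-1)\pi_a\}^2dt}{\int K_0\pi_a^2dt}\ge\frac{\int K_0\pi_{a+2}^2dt}{\int K_0\pi_a^2dt}\ge c.$$

Expand $\int Kg_k^2\prod_j(1-u_j^2)\,du$ by (6.7). Every term is nonnegative, and the diagonal terms sum to at least $c^d\|g_k\|^2$. Jensen's inequality for the probability measure $Kg^2du$ now gives
$$\int K^2g^2du\ge c\int Kg^2\Big\{\prod_j(1-u_j^2)\Big\}^{\gamma+1}du\ge c'.\qquad∎$$

### 6.4. Proof of Theorem 2

We again argue along subsequences. If $N=o((p+1)^d)$, then with probability tending to one the window contains fewer than $\dim\mathcal P_p$ points, and $\hat V_k=\infty$. This settles (i) for bounded $k$, and (ii) for $|k|\le(\log p)^2$. Two cases remain.

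- *Case A:* $d=1$, $k\to\infty$ and $N=o(p\sqrt k)$. Choose $v\to\infty$ so slowly that $v=o(k)$ and $N\sqrt v=o(p\sqrt k)$.
- *Case B:* (ii) holds and $|k|>(\log p)^2$. Put $v=4d\log p$.

In both cases let $\delta=v/|k|\to0$ and $\lambda=p\sqrt\delta\ge\sqrt{pv}$. Then $v+(\log p)^2=o(\lambda)$. Define
$$w(u)=\sum_j\frac{k_j}{|k|}u_j,\qquad Z_0=\{u\in\Omega:|w|>e^{-\delta}\},\qquad Z=\{u\in\Omega:|w|>e^{-17\delta}\}.$$

*Step 1: reduction.* Let $\Theta$ be the maximum of $[q]_k$ over $q\in\mathcal P_p$ with $\int_\Omega q^2du=1$. By Assumption (b), $\|g_k\|$ is at most a constant times its value for the product Gegenbauer weight. Formulas (6.7) and (6.1), with the order of the Gegenbauer norms, then give $\|g_k\|\le C\Theta$. Thus $V_k\le C\Theta^2/N$.

Also $N\hat V_k\ge c\int K^2\hat g_k^2d\nu_n$ and $[q]_k=\int K\hat g_kq\,d\nu_n$. By the Cauchy–Schwarz inequality, it suffices to find a random $q\in\mathcal P_p$ with
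$$\int q^2d\nu_n=O_P(1),\qquad |[q]_k|/\Theta\to\infty\ \text{ in probability}. \tag{6.8}$$

*Step 2: a polynomial with a large coefficient.* We construct a nonrandom $q_0\in\mathcal P_p$ such that
$$\frac{|[q_0]_k|}{\Theta}\to\infty,\qquad\int_{\Omega\setminus Z_0}q_0^2du\le C,\qquad\sup_\Omega|q_0|\le e^{(\sqrt2+o(1))\lambda}. \tag{6.9}$$
We use the bound $\sup_\Omega|q|\le(p+1)^d(\int_\Omega q^2du)^{1/2}$, which follows from the Legendre expansion.

In Case A, take $q_0(u)=q^*(e^\delta u)$, where $q^*$ attains $\Theta$. Then $[q_0]_k=e^v\Theta$, and the second property is clear. The third follows from Chebyshev's inequality and $\operatorname{arccosh}e^\delta\sim\sqrt{2\delta}$.

In Case B, take $q_0=T_{p'}(e^\delta w)$, where $p'\in\{p-1,p\}$ has the parity of $|k|$. The last two properties follow as before. A multinomial distribution with mean $k$ has its mode at $k$, so
$$|[q_0]_k|=e^v\,|[T_{p'}]_{|k|}|\,\frac{|k|!}{k!}\prod_j\Big(\frac{k_j}{|k|}\Big)^{k_j}\ge e^v(p+1)^{-d}\,|[T_{p'}]_{|k|}|.$$
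To bound $\Theta$, expand $q\in\mathcal P_p$ in the products $\prod_jT_{\alpha_j}(u_j)$, $|\alpha|\le p$. Each coefficient of this expansion is at most $2^d\sup_\Omega|q|$ in absolute value. The polynomials $i^{-a}T_a(it)$ have nonnegative coefficients, so V. Markov's inequality gives
$$\prod_j|[T_{\alpha_j}]_{k_j}|\le\Big|\Big[\prod_jT_{\alpha_j}(t)\Big]_{|k|}\Big|\le|[T_{p'}]_{|k|}|.$$
Thus $\Theta\le2^d(p+1)^{2d}|[T_{p'}]_{|k|}|$. Since $e^v=p^{4d}$, (6.9) holds.

*Step 3: interpolation on $Z$.* We claim that, with probability tending to one, any values in $[-1,1]$ at the sample points in $Z$ can be interpolated by a polynomial of degree at most $p/2$ that is bounded by $e^{\lambda/2}$ on $\Omega$. Write $u_j=\cos\theta_j$.

In Case A, the number $n_Z$ of such points has mean at most $CN\delta=o(\lambda)$. Let $z=1-u^2$, $z_i=1-U_i^2$, $b=\lceil1/(10\sqrt\delta)\rceil$ and $\chi(u)=\sin(b\theta)/(b\sin\theta)$. On $Z$ we have $z\le34\delta$ and $|\chi|\ge1/2$. On $\Omega$ we have $\chi^2\le\min\{1,1/(b^2z)\}$. The $z_i$ are almost surely distinct, and the polynomials
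$$\ell_i(u)=\prod_{l\ne i,\ U_l\in Z}\frac{\chi(u)^2(z-z_l)}{\chi(U_i)^2(z_i-z_l)}$$
satisfy $\ell_i(U_l)=1\{i=l\}$ for $U_i,U_l\in Z$. Their degrees are at most $2bn_Z=o_P(p)$, and
$$\sup_\Omega|\ell_i|\le\prod_{l\ne i,\ U_l\in Z}\frac{C\delta}{|z_i-z_l|}.$$
Given which observations fall in $Z$, their $z_l$ are i.i.d. with density at most $C/\delta$ on $[0,34\delta]$. So $\sum_i\sup_\Omega|\ell_i|^{1/2}$ has conditional mean at most $n_ZC^{n_Z}$. By Markov's inequality, $\sum_i\sup_\Omega|\ell_i|\le e^{o_P(\lambda)}$, as required.

In Case B, put $t=(\log p)^{9/4}/p$. Call two sample points in $Z$ neighbors if their $\theta$-coordinates all differ by less than $t$. On $Z$ we have $(1+k_j)\sin^2\theta_j\le35v$. The expected number of neighbors of a given point is therefore at most
$$CNt^d\prod_j\{v/(1+k_j)\}^{1/2}=O\big((\log p)^{-d/4}\big)\le1.$$
Since $N\le Cp^{3d/2}$, the following hold with probability tending to one:

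- There are at most $p^{2d}$ sample points in $\Omega$.
- No two of them are within Euclidean distance $p^{-4}$, because the expected number of such pairs is at most $CN^2p^{-4d}$.
- Each point has fewer than $\log p$ neighbors, because the expected number of exceptions is at most $CN/\lceil\log p\rceil!$.

For $U_i\in Z$, take the product over coordinates of the polynomials of Lemma 2, centered at $U_i$, with $M=1$, $b=\lfloor p/(8d)\rfloor$ and this $t$. Divide it by its value at $U_i$. For each neighbor $U_l$, multiply by $(u-U_l)^\top(U_i-U_l)/\|U_i-U_l\|_2^2$.

The resulting polynomial $\ell_i$ has degree at most $p/2$ and is bounded by $e^{C(\log p)^2}$ on $\Omega$. It equals one at $U_i$ and vanishes at the neighbors. At the other sample points in $Z$, it is at most $e^{-c(\log p)^{9/4}}$ in absolute value. So the matrix $(\ell_i(U_l))_{l,i}$ is within $1/2$ of the identity in the maximum row sum norm. Inverting it yields interpolants bounded by $2p^{2d}e^{C(\log p)^2}\le e^{\lambda/2}$.

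*Step 4: removing the large sample values.* Let $G=T_{\lfloor p/2\rfloor}(e^{17\delta}w)$. Then $|G|\le1$ on $\Omega\setminus Z$, and $|G|\ge e^{(2\sqrt2-o(1))\lambda}$ on $Z_0$. By (6.9), $|q_0/G|\le e^{-\lambda}$ on $Z_0$.

Step 3 provides a polynomial $P$ of degree at most $p/2$, bounded by $e^{-\lambda/2}$ on $\Omega$, that equals $q_0/G$ at the sample points in $Z_0$ and vanishes at those in $Z\setminus Z_0$. Put $q=q_0-GP\in\mathcal P_p$. Then $q$ vanishes at the sample points in $Z_0$, and $|q-q_0|\le1$ at all other sample points in $\Omega$. Hence
$$\int q^2d\nu_n\le2\int_{\Omega\setminus Z_0}(q_0^2+1)\,d\nu_n=O_P(1).$$

Choose $j$ with $k_j\ge|k|/d$. The box $\{u\in\Omega:|u_j|\le1-17d\delta\}$ is disjoint from $Z$, so $|GP|\le e^{-\lambda/2}$ on it. Rescaling this box to $\Omega$ gives
$$|[GP]_k|\le(1-17d\delta)^{-k_j}2^{d/2}e^{-\lambda/2}\Theta\le e^{Cv-\lambda/2}\Theta=o(\Theta).$$
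This proves (6.8), and so $\hat V_k/V_k\to\infty$ in probability.

*Step 5: proof of (4.1).* There is $t_0>0$ such that $|Ee^{it\varepsilon_1}|\le e^{-t^2/4}$ for $|t|\le t_0$. On $\{\hat V_k<\infty\}$, independence of the errors gives
$$E\big[\cos\{t_0(\hat\beta_k-b_n)/\hat V_k^{1/2}\}\mid\mathscr X\big]\le e^{-t_0^2/4}.$$
Since $V_k/\hat V_k=o_P(1)$, the left side is at least
$$2P\{|\hat\beta_k-b_n|\le aV_k^{1/2}\mid\mathscr X\}-1-o_P(1).$$
Taking expectations yields (4.1) with $\kappa=(1-e^{-t_0^2/4})/2$. ∎

## REFERENCES

Belloni, A., Chernozhukov, V., Chetverikov, D., Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics* 186:345–366.

Borwein, P., Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. New York: Springer.

Brudnyi, Yu. A., Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7:345–356.

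Calonico, S., Cattaneo, M. D., Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28:2998–3022.

Chen, X., Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics* 188:447–465.

Cohen, A., Davenport, M. A., Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13:819–834.

Coppersmith, D., Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis* 23:970–983.

Devroye, L., Györfi, L., Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. New York: Springer.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proceedings of the IRE* 34:335–348.

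Fan, J., Gijbels, I., Hu, T. C., Huang, L. S. (1996). A study of variable bandwidth selection for local polynomial regression. *Statistica Sinica* 6:113–127.

Gu, J., Li, Q., Yang, J.-C. (2015). Multivariate local polynomial kernel estimators: Leading bias and asymptotic distribution. *Econometric Reviews* 34:979–1010.

Hall, P., Racine, J. S. (2015). Infinite order cross-validated local polynomial regression. *Journal of Econometrics* 185:510–525.

Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proceedings of the American Mathematical Society* 129:3037–3047.

Masry, E. (1996a). Multivariate regression estimation: Local polynomial fitting for time series. *Stochastic Processes and their Applications* 65:81–101.

Masry, E. (1996b). Multivariate local polynomial regression for time series: Uniform strong consistency and rates. *Journal of Time Series Analysis* 17:571–599.

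Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics* 79:147–168.

Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Annals of Mathematics* 165:55–88.

Rivlin, T. J. (1990). *Chebyshev Polynomials*. 2nd ed. New York: Wiley.

Ruppert, D., Wand, M. P. (1994). Multivariate locally weighted least squares regression. *The Annals of Statistics* 22:1346–1370.

Szegő, G. (1975). *Orthogonal Polynomials*. 4th ed. Providence: American Mathematical Society.

Xu, Z., Zhang, X. (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.

Yomdin, Y. (2011). Remez-type inequality for discrete sets. *Israel Journal of Mathematics* 186:45–60.
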